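# The Sharp Cost of Vector-Valued Outputs for Lipschitz Continuous Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer that is nonexpansive in its query and Lipschitz in its context is stable under perturbations of either input. Furuya, Murari and Schönlieb proved that, for scalar outputs, these constraints cost no accuracy. Their theorem implies that scalar data which are pairwise consistent with query constant $1$ and Wasserstein context constant $C$ can be fitted arbitrarily well by a Transformer with the same constants. We show that this fails in every output dimension $m\ge2$, and we determine the loss. For tokens in the unit ball of $\mathbb R^d$ and $2\le m\le 2d$, the worst-case context constant needed for small error $\varepsilon$ is $\Theta(C\sqrt{m/\varepsilon})$. The lower bound holds for every architecture, and gradient-descent-type Transformers attain it with one attention layer. The upper bound rests on an extension theorem that retains Kirszbraun's constant $1$ in a Euclidean variable while a second variable ranges over an arbitrary metric space. For $d,m\ge3$, the loss remains unbounded even when the target is known at every query on a convex family of contexts.

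## 1 Introduction

An in-context model receives a context and a query, and its stability is described by two Lipschitz constants. The query constant often has to be at most $1$, for example when the model is iterated in a fixed-point scheme. The context constant controls how much the iterated map changes when the context is perturbed.

Furuya, Murari and Schönlieb (2026), cited below as FMS, built Transformers for which both constants are controlled. They model the context as a probability measure and prove that every scalar map which is $1$-Lipschitz in the query and $C$-Lipschitz in the Wasserstein-$1$ distance is a uniform limit of Transformers with the same constants. Their proof fits two data points at a time and combines the results through maxima and minima. They point out that vector-valued maps have no such lattice structure, and they leave that case open.

A task rarely prescribes an output for every measure and every query. It may be a training set, a statistical model for the contexts, or a sequence-to-sequence map whose queries are its own tokens. For scalar outputs this makes no difference. Whenever the prescribed values satisfy

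$$
\|F(\mu,x)-F(\mu',x')\|\le\|x-x'\|+C\,W_1(\mu,\mu'),\tag{1}
$$

McShane's formula extends them to all inputs, and the theorem of FMS applies. It also makes no difference for vector outputs without a context, by Kirszbraun's theorem.

We show that a context and a vector output together change the answer. If the model is nonexpansive in the query, then fitting data that satisfy (1) with error $\varepsilon$ can force a context constant of order $C\sqrt{m/\varepsilon}$. This order always suffices.

Two effects cause the loss. A nonexpansive map that preserves the distance between two queries is determined at their midpoint, but shortening that distance by $\varepsilon$ lets the midpoint move sideways by about $\sqrt\varepsilon$. In addition, an estimator that is accurate for noiseless linear regression must be about $\sqrt m$ times more sensitive to arbitrary changes of the labels than to changes within the model. We construct a target for which these two losses multiply.

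### 1.1 Related work

**Lipschitz-constrained networks.** Scalar universality was proved for GroupSort networks by Anil et al. (2019) and for gradient-step ResNets by Murari et al. (2025). Goujon (2026) and Murari et al. (2026) settled the vector-valued case: Euclidean data consistent with Lipschitz constant $1$ can be fitted arbitrarily well by norm-constrained networks. Our lower bound shows that this interpolation principle has no in-context counterpart.

**Regularity and expressivity of Transformers.** Kim et al. (2021), Castin et al. (2024) and Cole et al. (2026) estimate the sensitivity of given attention layers. Furuya et al. (2025) prove universality for continuous in-context maps, without Lipschitz control. We determine how much sensitivity the data force on any model that fits them.

**Extension of Lipschitz maps.** Kopecká (2012) showed that Kirszbraun extensions can be chosen to depend continuously on the data; see also Espínola and Nicolae (2015). Ciosmak (2021) found the sharp rate at which an extension can stay close to a given nonexpansive map. His work already exhibits a square-root loss for vector outputs that is absent for scalar ones. Our upper bound starts from the explicit Kirszbraun formula of Azagra, Le Gruyer and Mudarra (2021), which Murari et al. (2026) also use. Our lower bounds adapt the classical link between Lipschitz extension and linear projections (Lindenstrauss, 1964; Johnson and Lindenstrauss, 1984).

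### 1.2 Contributions

- **A sharp bound for vector-valued in-context data.** We determine the optimal context constant, jointly in the accuracy and the output dimension, up to absolute factors (Theorem 4). One target witnesses the lower bound at all small accuracies.
- **Kirszbraun's theorem with a metric parameter.** We prove an extension theorem with constant exactly $1$ in a Euclidean variable and $O(\sqrt m)$ in an arbitrary metric variable (Theorem 1).
- **Obstructions on natural domains.** For sequence-to-sequence targets on $n$ tokens, the loss can be of order $\sqrt n$ (Proposition 6). For targets known at all queries, no finite loss suffices in general (Theorem 7).

## 2 Preliminary

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean and spectral norms. Throughout, $\Omega$ is the closed unit ball of $\mathbb R^d$, $\mathcal P(\Omega)$ is the space of probability measures on $\Omega$ with the metric $W_1$, and $\mathcal X=\mathcal P(\Omega)\times\Omega$. We abbreviate "continuous and piecewise affine with finitely many pieces" to CPWL.

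For a nonempty set $S\subset\mathcal X$, let $\mathcal C_{1,C}(S,\mathbb R^m)$ be the set of maps $F:S\to\mathbb R^m$ that satisfy (1) for all pairs of points of $S$. If $S=U\times\Omega$, this says exactly that $F$ is $1$-Lipschitz in the query and $C$-Lipschitz in the context, as in FMS.

### 2.2 Lipschitz Transformers

The MLP and attention layers of FMS act on $\mathbb R^h$ by

$$
z\mapsto z-\tau W^\top\mathrm{ReLU}(Wz+b),
\qquad
z\mapsto z-\eta\,\frac{\int e^{\langle z,Ay\rangle}Ay\,d\nu(y)}{\int e^{\langle z,Ay\rangle}\,d\nu(y)} .
$$

Here $0\le\tau\le2/\|W\|^2$ and $0\le\eta\le2/\sup_y\|Ay\|^2$, with the supremum taken over the compact input domain of the layer. Each layer moves the query and pushes the current context $\nu$ forward by the same map.

Let $\mathcal K(\mathcal X,\mathbb R^m)$ consist of the maps formed by an affine lifting to some $\mathbb R^h$, finitely many alternating attention and MLP layers, and a linear readout $\mathbb R^h\to\mathbb R^m$ of the query. Put

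$$
\mathcal G_K(\mathcal X,\mathbb R^m)=\mathcal C_{1,K}(\mathcal X,\mathbb R^m)\cap\mathcal K(\mathcal X,\mathbb R^m).
$$

Theorem 8 of FMS states that $\mathcal G_C(\mathcal X,\mathbb R)$ is uniformly dense in $\mathcal C_{1,C}(\mathcal X,\mathbb R)$.

## 3 Lipschitz in-context interpolation

### 3.1 An extension theorem

Extending each output coordinate separately can increase the query constant to $\sqrt m$. Kirszbraun's theorem does not apply either, because $W_1$ is not a Hilbertian metric. The following result replaces both tools.

**Theorem 1.** *Let $(U,\rho)$ be a metric space. Suppose that $(u_i,x_i,y_i)\in U\times\mathbb R^d\times\mathbb R^m$, $1\le i\le N$, satisfy*

$$
\|y_i-y_j\|^2\le\|x_i-x_j\|^2+\rho(u_i,u_j)^2\qquad\text{for all }i,j.\tag{2}
$$

*Then there is $G:U\times\mathbb R^d\to\mathbb R^m$ with $G(u_i,x_i)=y_i$ such that every $G(u,\cdot)$ is $1$-Lipschitz and every $G(\cdot,x)$ is $14\sqrt m$-Lipschitz.*

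Appendix A contains the proof. For each $u$, we place the $i$th data point at distance $\rho(u,u_i)$ from $\mathbb R^d$ in one extra dimension and form the potential of Azagra et al. (2021). The dependence of this scalar potential on $u$ is easy to estimate. The interpolant, however, is its gradient, which we control by smoothing.

The smoothing radius has to vanish at the data, so it must vary with $x$. A varying radius would normally increase the query constant. We avoid this by setting the radius equal to half of the extra coordinate of the smoothed gradient. That coordinate is then discarded, and discarding it more than compensates for the variation of the radius.

### 3.2 Realization by Transformers

Two lemmas turn an interpolant into a Transformer. They are proved in Appendix B.

**Lemma 2.** *Let $J\ge0$ and $K>0$. Suppose that $G:\mathbb R^J\times\mathbb R^d\to\mathbb R^m$ is $K$-Lipschitz in its first variable for $\|\cdot\|_\infty$ and $1$-Lipschitz in its second variable. Then, on every compact set, $G$ is a uniform limit of CPWL maps with the same two bounds.*

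**Lemma 3.** *If $\phi:\mathbb R^d\to\mathbb R^J$ and $G:\mathbb R^J\times\mathbb R^d\to\mathbb R^m$ are CPWL, then $(\mu,x)\mapsto G(\int\phi\,d\mu,x)$ belongs to $\mathcal K(\mathcal X,\mathbb R^m)$. All attention layers but one can be taken to be the identity.*

## 4 Approximation result

### 4.1 Main result

For $F:S\to\mathbb R^m$, define the context constant required for accuracy $\varepsilon$ by

$$
\kappa(F,\varepsilon)=\inf\Big\{K>0:\ \sup_S\|\Lambda-F\|\le\varepsilon\ \text{ for some }\Lambda\in\mathcal G_K(\mathcal X,\mathbb R^m)\Big\}.
$$

For $m=1$, McShane's formula and the theorem of FMS give $\kappa(F,\varepsilon)\le C$ for all $F\in\mathcal C_{1,C}(S,\mathbb R)$ and all $\varepsilon>0$.

**Theorem 4.** *Let $d\ge1$, $m\ge2$ and $C>0$.*

*(a) For every $S\subset\mathcal X$, every $F\in\mathcal C_{1,C}(S,\mathbb R^m)$ and every $\varepsilon\in(0,1]$,*
$$\kappa(F,\varepsilon)\le40\,C\sqrt{m/\varepsilon}.$$

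*(b) There are $S\subset\mathcal X$, $F\in\mathcal C_{1,C}(S,\mathbb R^m)$ and $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$,*
$$\kappa(F,\varepsilon)\ge\frac{C}{42}\sqrt{\min\{m,2d\}/\varepsilon}.$$
*This lower bound also holds if all maps in $\mathcal C_{1,K}(\mathcal X,\mathbb R^m)$ are allowed as approximants.*

**Remark 5.** If the query constant is allowed to be $1+\delta$, both bounds hold with $\varepsilon+\delta$ in place of $\varepsilon$. We indicate the changes at the end of Section 4.2.

A similar loss occurs for ordinary sequence-to-sequence tasks. These are defined on

$$
S_n=\Big\{\Big(\tfrac1n\textstyle\sum_{i=1}^n\delta_{x_i},\,x_1\Big):x_1,\dots,x_n\in\Omega\Big\}.
$$

**Proposition 6.** *For every $n\ge2$ there is $F\in\mathcal C_{1,1}(S_n,\mathbb R^2)$ with*
$$\tfrac14\sqrt n\le\kappa\big(F,\tfrac1{100n}\big)\le566\sqrt n .$$

The proof, in Appendix D, evaluates the approximant only on contexts with $n$ tokens. Thus the context constant, which is independent of the token count for scalar outputs, can grow with it when there are two outputs.

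In these examples the target leaves some queries unspecified. Prescribing all of them does not remove the obstruction.

**Theorem 7.** *Let $d,m\ge3$ and $C,K>0$. There are a compact convex set $U\subset\mathcal P(\Omega)$, a map $F\in\mathcal C_{1,C}(U\times\Omega,\mathbb R^m)$ and $\varepsilon>0$ such that*
$$\sup_{U\times\Omega}\|\Lambda-F\|>\varepsilon\qquad\text{for every }\Lambda\in\mathcal C_{1,K}(\mathcal X,\mathbb R^m).$$

In particular, the nonexpansive maps from the unit ball of $\mathbb R^3$ to $\mathbb R^3$, with the uniform metric, do not form an absolute Lipschitz retract. The target in Theorem 7 is a single gradient step for a convex potential that depends affinely on the context. The proof, in Appendix E, recovers a convex potential from any extension by looking at large scales. This leads to a contradiction with a theorem of Naor and Schechtman (2007).

### 4.2 Proof of Theorem 4

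**Upper bound.** Put $K=40C\sqrt{m/\varepsilon}$. Since $\mathcal X$ is compact, $S$ contains a finite $\varepsilon/8$-net $\{(\mu_i,x_i)\}$ for the metric $\|x-x'\|+KW_1(\mu,\mu')$. Let $y_i=F(\mu_i,x_i)$.

By Kantorovich–Rubinstein duality and Lemma 2 with $J=0$, each pair $(i,j)$ has a $1$-Lipschitz CPWL function $\phi_{ij}$ with $\int\phi_{ij}\,d(\mu_i-\mu_j)\ge\frac12W_1(\mu_i,\mu_j)$. Collect these functions in a map $\phi:\mathbb R^d\to\mathbb R^J$. Set $u(\mu)=\int\phi\,d\mu$ and $u_i=u(\mu_i)$. Then

$$
\|u(\mu)-u(\mu')\|_\infty\le W_1(\mu,\mu'),\qquad W_1(\mu_i,\mu_j)\le2\|u_i-u_j\|_\infty .
$$

From (1) and $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$ we obtain

$$
\|y_i-y_j\|^2\le(1+\varepsilon/2)^2\|x_i-x_j\|^2+\frac{8C^2}{\varepsilon}\|u_i-u_j\|_\infty^2 .
$$

Apply Theorem 1 to the triples $(u_i,(1+\varepsilon/2)x_i,y_i)$, with $U=\mathbb R^J$ and $\rho(u,v)=C\sqrt{8/\varepsilon}\,\|u-v\|_\infty$. The resulting map $G$ is $1$-Lipschitz in $x$. It is $K$-Lipschitz in $u$ for $\|\cdot\|_\infty$, because $14\sqrt8<40$. Moreover, $\|G(u_i,x_i)-y_i\|\le\varepsilon/2$.

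Lemma 2 provides a CPWL map $G'$ with the same Lipschitz bounds and $\|G'(u_i,x_i)-y_i\|\le3\varepsilon/4$. By Lemma 3, the map $\Lambda(\mu,x)=G'(u(\mu),x)$ lies in $\mathcal G_K(\mathcal X,\mathbb R^m)$. Both $\Lambda$ and $F$ are $1$-Lipschitz for the metric defining the net. Hence $\sup_S\|\Lambda-F\|\le3\varepsilon/4+2\varepsilon/8=\varepsilon$.

**The target for the lower bound.** Padding outputs with zeros reduces the claim to $m\le2d$. Set

$$
\lambda_0=\min\Big\{1,\ \frac C{24},\ \Big(\frac{C}{12\sqrt m}\Big)^{1/2}\Big\},\qquad\varepsilon_0=\frac{\lambda_0^2}{12}.
$$

We call the numbers $\lambda=2^{-j}\lambda_0$, $j\ge0$, *levels*, and put $\beta_\lambda=6\lambda/C$. The set $S$ consists of the inputs listed below, over all levels.

For $m=2$, put $\alpha_\lambda=\lambda^2/(2C)$ and prescribe

$$
F(\delta_{\beta_\lambda e_1},\pm e_1)=(\pm1,0),\qquad F(\delta_{(\beta_\lambda+\alpha_\lambda)e_1},0)=(0,\lambda).\tag{3}
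$$

For $m\ge3$, put $k=\lfloor(m-1)/2\rfloor$ and $\alpha_\lambda=3\sqrt k\,\lambda^2/C$. Then $k\ge m/4$, $k+1\le d$ and $2k+1\le m$. Unused coordinates are set to zero. Let $\Sigma=\{\pm k^{-1/2}\}^k$. For labels $h\in[-1,1]^\Sigma$, define the context

$$
\mu[h]=2^{-k}\sum_{\omega\in\Sigma}\delta_{(\omega,h(\omega))/2}.
$$

For $v$ in the unit ball of $\mathbb R^k$, let $h_{\lambda,v}(\omega)=\beta_\lambda+\alpha_\lambda\langle v,\omega\rangle$ and $\mu_{\lambda,v}=\mu[h_{\lambda,v}]$. These are contexts for noiseless linear regression. For each unit vector $v$, put $\theta_v=(1,v)/\sqrt2$ and prescribe

$$
F(\mu_{\lambda,v},\pm\theta_v)=(\pm\theta_v,\lambda v)\in\mathbb R^{k+1}\times\mathbb R^k.\tag{4}
$$

In both cases $\alpha_\lambda,\beta_\lambda\le1/4$, so all tokens lie in $\Omega$. The next two lemmas are proved in Appendix C.

**Lemma 8.** *The targets (3) and (4) belong to $\mathcal C_{1,C}(S,\mathbb R^m)$.*

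**Lemma 9.** *Let $m\ge3$ and fix a level $\lambda$. Suppose that $R:\mathcal P(\Omega)\to\mathbb R^k$ is $K$-Lipschitz and $\langle R(\mu_{\lambda,v}),v\rangle\ge\lambda/2$ for every unit vector $v$. Then $K\ge k\lambda/\alpha_\lambda$.*

**Lower bound.** Let $\varepsilon\le\varepsilon_0$, and let $\Lambda\in\mathcal C_{1,K}(\mathcal X,\mathbb R^m)$ be within $\varepsilon$ of $F$ on $S$. Choose a level with $2\sqrt{3\varepsilon}\le\lambda<4\sqrt{3\varepsilon}$.

Suppose that $F(\mu,\pm\theta)=y\pm e$ for unit vectors $\theta$ and $e$. Nonexpansiveness gives $\|\Lambda(\mu,0)-(y\pm e)\|\le1+\varepsilon$ for both signs. By the parallelogram identity,

$$
\|\Lambda(\mu,0)-y\|^2\le(1+\varepsilon)^2-1\le3\varepsilon\le\lambda^2/4.\tag{5}
$$

For $m=2$, compare the two contexts in (3) at the query $0$. Since $\varepsilon\le\lambda/12$, we get $K\alpha_\lambda\ge\lambda-\varepsilon-\lambda/2\ge\lambda/3$. Therefore

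$$
K\ge\frac{2C}{3\lambda}\ge\frac{C}{6\sqrt{3\varepsilon}}\ge\frac C{42}\sqrt{2/\varepsilon}.
$$

For $m\ge3$, let $R(\mu)\in\mathbb R^k$ be the second block of $\Lambda(\mu,0)$. By (4) and (5), $\|R(\mu_{\lambda,v})-\lambda v\|\le\lambda/2$ for every unit vector $v$. Lemma 9 yields

$$
K\ge\frac{k\lambda}{\alpha_\lambda}=\frac{C\sqrt k}{3\lambda}\ge\frac{C}{24\sqrt3}\sqrt{m/\varepsilon}\ge\frac C{42}\sqrt{m/\varepsilon}.\qquad\square
$$

For Remark 5, the lower bound only requires replacing $\varepsilon$ by $\varepsilon+\delta$ in (5) and in the choice of level. For the upper bound, use an $\varepsilon/16$-net, apply Theorem 1 with $\varepsilon+\delta$ in place of $\varepsilon$, and take $\Lambda(\mu,x)=G'(u(\mu),(1+\delta/2)x)$.

## 5 Discussion

For scalar outputs, the pairwise condition (1) characterizes the data that Transformers with constants $(1,C)$ can fit. For vector outputs it does not, and the worst-case loss in the context constant has order $\sqrt{m/\varepsilon}$ when $2\le m\le2d$. The missing lattice structure noted by FMS therefore has a quantitative cost. No redesign of the attention layer can avoid this cost, and the existing gradient-descent-type layers already attain the optimal order.

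Our lower bounds concern targets given on a proper subset of $\mathcal X$, with Lipschitz guarantees required beyond that subset. They do not apply to targets already known to lie in $\mathcal C_{1,C}(\mathcal X,\mathbb R^m)$. As in FMS, the constants are those of the realized map. We do not certify them layer by layer, and we do not bound the size of the network.

Theorem 4 leaves the dependence on $m$ undetermined when $m$ is much larger than $d$. On product domains $U\times\Omega$ with $d,m\ge3$, we have shown that the worst-case loss is unbounded and at most $O(\sqrt{m/\varepsilon})$. Its exact growth is open, as is the validity of Theorem 7 for $d=m=2$.

## A Proof of Theorem 1

**Step 1: The potential.** For $u\in U$, put

$$
r_i=\rho(u,u_i),\qquad a_i=(-x_i,r_i,y_i),\qquad c_i=\tfrac14\big(\|x_i\|^2+r_i^2-\|y_i\|^2\big).
$$

Given a probability vector $p\in\mathbb R^N$, a bar denotes the $p$-average over $i$. For $z=(x,t,w)\in\mathbb R^d\times\mathbb R\times\mathbb R^m$, define

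$$
\Psi_u(z)=\min_p\Big\{\langle z,\bar a\rangle+\tfrac14\|\bar a\|^2+\bar c\Big\}.
$$

Up to a quadratic term, this is the potential of Azagra et al. (2021) for the data $(x_i,-r_i)\mapsto y_i$. We verify directly the properties that we need.

The objective is convex in $p$, so $p$ is optimal if and only if

$$
\langle z+\bar a/2,\ a_i-\bar a\rangle+c_i-\bar c\ge0\qquad\text{for all }i.\tag{6}
$$

Let $p$ and $p'$ be optimal at $z$ and $z'$. Average (6) for $p$ against $p'$, do the same with the roles exchanged, and add. This gives $\langle z-z'+(\bar a-\bar a')/2,\ \bar a'-\bar a\rangle\ge0$, which is equivalent to

$$
\|(z+\bar a)-(z'+\bar a')\|\le\|z-z'\|.\tag{7}
$$

Thus the optimal average is unique and is $2$-Lipschitz in $z$. We denote it by $\bar a_u(z)=(-\bar x_u(z),\bar r_u(z),\bar y_u(z))$. It is a continuous supergradient of the concave function $\Psi_u$. Hence $\Psi_u$ is $C^1$, with bounded gradient $\bar a_u$.

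Take $u=u_j$, $z=(x_j,0,0)$ and $p$ concentrated at $j$. The left side of (6) then equals $\frac14(\|x_i-x_j\|^2+\rho(u_i,u_j)^2-\|y_i-y_j\|^2)$, which is nonnegative by (2). Consequently,

$$
\bar r_{u_j}(x_j,0,0)=0,\qquad\bar y_{u_j}(x_j,0,0)=y_j.\tag{8}
$$

The objective depends on $u$ only through $t\bar r+\frac14\bar r^2+\frac14\sum_ip_ir_i^2$. Replacing $u$ by $v$ changes each $r_i\ge0$ by at most $\Delta=\rho(u,v)$. Using an optimizer for $u$ as a competitor for $v$ gives

$$
\Psi_v(z)-\Psi_u(z)\le\Delta\big(|t|+\bar r_u(z)+\Delta/2\big).
$$

By symmetry,

$$
|\Psi_u(z)-\Psi_v(z)|\le\Delta\big(|t|+\bar r_u(z)+\bar r_v(z)+\Delta/2\big).\tag{9}
$$

**Step 2: Choice of the smoothing radius.** Let $\zeta$ be a centered Gaussian vector in $\mathbb R^{1+m}$ with covariance $I/(m+1)$, so that $\mathbb E\|\zeta\|^2=1$. For $s\ge0$, set

$$
M_u(x,s)=\big(R_u(x,s),Y_u(x,s)\big)=\mathbb E\big[(\bar r_u,\bar y_u)(x,s\zeta)\big].
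$$

Since $\mathbb E\zeta=0$, this is also the mean of the last $m+1$ coordinates of $z+\bar a_u(z)$ at $z=(x,s\zeta)$. Inequality (7) and Jensen's inequality give

$$
\|M_u(x,s)-M_u(x',s')\|^2\le\|x-x'\|^2+|s-s'|^2.\tag{10}
$$

As $R_u\ge0$, the map $s\mapsto\frac12R_u(x,s)$ is a contraction of $[0,\infty)$. Let $s_u(x)$ be its fixed point, and define $G(u,x)=Y_u(x,s_u(x))$. Then

$$
M_u(x,s_u(x))=\big(2s_u(x),G(u,x)\big).\tag{11}
$$

By (8), $s_{u_j}(x_j)=0$ and $G(u_j,x_j)=y_j$.

**Step 3: The Euclidean variable.** Put $b=|s_u(x)-s_u(x')|$. From (10) and (11),

$$
4b^2+\|G(u,x)-G(u,x')\|^2\le\|x-x'\|^2+b^2.
$$

Therefore $G(u,\cdot)$ is $1$-Lipschitz.

**Step 4: The metric variable.** Fix $x$ and $u\ne v$. Write $s_u=s_u(x)$, $s_v=s_v(x)$, $\Delta=\rho(u,v)$ and $s=\max\{s_u,s_v,\Delta\}>0$.

By (10) and (11), the random variable $\bar r_u(x,s\zeta)$ has mean at most $2s_u+(s-s_u)\le2s$. Its variance is at most $\mathbb E|\bar r_u(x,s\zeta)-\bar r_u(x,0)|^2\le4s^2$. Its $L^2$ norm is therefore at most $\sqrt8\,s$, and the same holds for $v$. For $D=(\Psi_u-\Psi_v)(x,s\zeta)$, inequality (9) gives

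$$
\|D\|_{L^2}\le\Delta s\Big(\tfrac1{\sqrt2}+2\sqrt8+\tfrac12\Big)\le7\Delta s .
$$

Gaussian integration by parts shows that $M_u(x,s)-M_v(x,s)=\frac{m+1}{s}\,\mathbb E[\zeta D]$. Pairing with a unit vector and applying Cauchy–Schwarz yields

$$
\|M_u(x,s)-M_v(x,s)\|\le7\sqrt{m+1}\,\Delta .
$$

Now put $b=|s_u-s_v|$ and $B=(2+7\sqrt{m+1})\Delta\le12\sqrt m\,\Delta$. We have $(s-s_u)+(s-s_v)\le b+2\Delta$. The triangle inequality, (10) and (11) imply

$$
\big(4b^2+\|G(u,x)-G(v,x)\|^2\big)^{1/2}\le b+B.
$$

It follows that

$$
\|G(u,x)-G(v,x)\|^2\le B^2+2bB-3b^2\le\tfrac43B^2\le192\,m\Delta^2 .
$$

Since $192<14^2$, the theorem follows. $\square$

## B Proofs of Lemmas 2 and 3

**Lemma 2.** Choose a cube containing the compact set. Mollify $G$ and multiply it by a number slightly below $1$. This gives a smooth approximation whose two partial derivatives satisfy the required operator-norm bounds with a positive margin.

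Interpolate this approximation on the standard triangulation of a fine grid in the cube. The derivatives of the interpolants converge uniformly as the mesh tends to zero, so both bounds eventually hold on every simplex. Integration along segments gives the Lipschitz bounds on the cube. Finally, precompose with coordinatewise clipping to the cube, which is nonexpansive in both norms. $\square$

**Lemma 3.** Call a map of $\mathbb R^h$ *realizable* if, on each compact set, it agrees with a composition of MLP layers. Such layers may be used consecutively, because attention with $\eta=0$ is the identity.

Let $w$ be a unit vector and $\tau\in[0,2]$. For large $b$, the layer with parameters $(w^\top,b,\tau)$ equals $z\mapsto z-\tau w(\langle w,z\rangle+b)$ on a given compact set. Applying $(w^\top,b,2)$ and then $(-w^\top,c/2-b,2)$ translates that set by $cw$. Thus translations and the matrices $I-\tau ww^\top$ are realizable. By the singular value decomposition and the factorization of orthogonal matrices into reflections, so is every nonexpansive affine map. The layer $(-e_i^\top,0,1)$ applies ReLU to coordinate $i$.

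Every CPWL map is represented exactly by a ReLU network (Arora et al., 2018, Theorem 2.1, applied to each coordinate). By positive homogeneity, some positive multiple of the map has a representation whose weight matrices have norm at most $1$. After padding with zeros, this multiple is realizable for all large $h$.

We can therefore lift $x$ and transform it into $z(x)=(\gamma x,\gamma\phi(x),0,0)$, where $\gamma>0$ and the third block has size $J$. We integrate by uniform attention, as in Appendix F of FMS. Take $A(z_1,z_2,z_3,z_4)=(0,0,z_2,0)$ and any admissible $\eta>0$. All scores $\langle z(x),Az(y)\rangle$ vanish, so the attention layer returns

$$
\Big(\gamma x,\ \gamma\phi(x),\ -\eta\gamma\textstyle\int\phi\,d\mu,\ 0\Big).
$$

Further MLP layers realize a positive multiple of $z\mapsto G(-z_3/(\eta\gamma),z_1/\gamma)$. The readout removes this multiple. $\square$

## C Proofs of Lemmas 8 and 9

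**Lemma 8, $m=2$.** Within one level, the only nontrivial instance of (1) is $\sqrt{1+\lambda^2}\le1+\lambda^2/2=1+C\alpha_\lambda$. For points at levels $\lambda'\le\lambda/2$, the outputs differ by at most $\|x-x'\|+\lambda$. Their contexts satisfy $CW_1\ge6\lambda-6\lambda'-\lambda'^2/2\ge\lambda$.

**Lemma 8, $m\ge3$.** For points at levels $\lambda'\le\lambda/2$, the outputs differ by at most $\|x-x'\|+\lambda+\lambda'$. Comparing the means of the label coordinate gives

$$
CW_1\ge C(\beta_\lambda-\beta_{\lambda'})/2=3(\lambda-\lambda')\ge\lambda+\lambda'.
$$

Now fix one level and unit vectors $v,v'$. Let $Z=\langle v-v',\omega\rangle$ with $\omega$ uniform on $\Sigma$. Then $\mathbb EZ^2=\|v-v'\|^2/k$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E|Z|\ge\|v-v'\|/\sqrt{3k}$.

The function $(\xi,t)\mapsto|t-\beta_\lambda/2-\alpha_\lambda\langle v,\xi\rangle|$ vanishes on the support of $\mu_{\lambda,v}$ and is $\sqrt{1+\alpha_\lambda^2}$-Lipschitz. Testing against it yields

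$$
CW_1(\mu_{\lambda,v},\mu_{\lambda,v'})\ge\frac{C\alpha_\lambda\,\mathbb E|Z|}{2\sqrt{1+\alpha_\lambda^2}}\ge\frac34\lambda^2\|v-v'\|.
$$

For $x=\pm\theta_v$ and $x'=\pm\theta_{v'}$, every choice of signs gives $\|x-x'\|\ge\|v-v'\|/\sqrt2$. Hence the squared distance between the outputs satisfies

$$
\|x-x'\|^2+\lambda^2\|v-v'\|^2\le\|x-x'\|^2+2\|x-x'\|\,CW_1(\mu_{\lambda,v},\mu_{\lambda,v'}).
$$

This implies (1). $\square$

**Lemma 9.** Write $\widetilde R(h)=R(\mu[h])$. Changing one label by $t$ moves a mass $2^{-k}$ through a distance $|t|/2$. So $\widetilde R$ is $2^{-k-1}K$-Lipschitz in each label.

Assume first that $\widetilde R$ is smooth, and put $V(v)=\widetilde R(h_{\lambda,v})$ for $\|v\|\le1$. Every $\omega\in\Sigma$ is a unit vector, so

$$
\operatorname{div}V(v)=\alpha_\lambda\sum_{\omega\in\Sigma}\big\langle\partial_{h(\omega)}\widetilde R(h_{\lambda,v}),\,\omega\big\rangle\le\alpha_\lambda K/2.
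$$

By the divergence theorem, for $v$ uniform on the unit sphere of $\mathbb R^k$,

$$
k\,\mathbb E\langle V(v),v\rangle\le\alpha_\lambda K/2.
$$

The labels $h_{\lambda,v}$ lie in $[-\frac12,\frac12]^\Sigma$, so this inequality extends to general $\widetilde R$ by mollification. By hypothesis, its left side is at least $k\lambda/2$. $\square$

## D Proof of Proposition 6

Let $\psi(x)=1-|\langle x,e_1\rangle|$ and $\tau(\mu)=\int\psi\,d\mu\in[0,1]$. Define on $\mathcal X$

$$
F(\mu,x)=\Big((1-\tau(\mu))\langle x,e_1\rangle,\ \frac{\psi(x)^2}{2\sqrt n}\Big).
$$

The target is the restriction of $F$ to $S_n$.

Take $(\mu,x),(\mu',x')\in S_n$, ordered so that $\psi(x)\ge\psi(x')$. Since $x$ is a token of $\mu$, we have $\tau(\mu)\ge\psi(x)/n\ge\psi(x)^2/n$. Also $|\psi(x)^2-\psi(x')^2|\le2\psi(x)\|x-x'\|$. Thus

$$
\|F(\mu,x)-F(\mu,x')\|^2\le\big((1-\tau(\mu))^2+\tau(\mu)\big)\|x-x'\|^2\le\|x-x'\|^2 .
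$$

Moreover, $\|F(\mu,x')-F(\mu',x')\|\le|\tau(\mu)-\tau(\mu')|\le W_1(\mu,\mu')$. This proves (1) on $S_n$ with $C=1$.

Let $\mu$ have $n-1$ tokens at $e_1$ and one at $-e_1$. Obtain $\nu$ by moving one token from $e_1$ to $0$. Then $W_1(\mu,\nu)=1/n$, $F(\mu,\pm e_1)=(\pm1,0)$ and $F(\nu,0)=(0,1/(2\sqrt n))$.

Suppose that $\Lambda\in\mathcal C_{1,K}(\mathcal X,\mathbb R^2)$ has error at most $\varepsilon=1/(100n)$ on $S_n$. The argument for (5) gives $\|\Lambda(\mu,0)\|\le\sqrt{3\varepsilon}$. Therefore

$$
\frac Kn\ge\frac1{2\sqrt n}-\varepsilon-\sqrt{3\varepsilon}\ge\frac1{4\sqrt n}.
$$

The upper bound follows from Theorem 4(a). $\square$

## E Proof of Theorem 7

We use the following theorem of Naor and Schechtman (2007). There is an absolute constant $c>0$ such that, for $M=\{0,\frac1n,\dots,1\}^2$, every bi-Lipschitz embedding of $(\mathcal P(M),W_1)$ into $L_1$ has distortion at least $c\sqrt{\log n}$.

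Fix $n$, to be chosen at the end. Let $X$ be the space of real functions on $M$ that vanish at $0$, with the Lipschitz norm. Difference quotients identify $X$ isometrically with a subspace of some $\ell_\infty^P$. Put $N=2^P$, and let $q:\ell_1^N\to\ell_\infty^P$ be the linear map sending the basis vectors to the vertices of the unit cube. Then $q$ maps the closed unit ball $B$ of $\ell_1^N$ onto that cube. Let $E=q^{-1}(X)$.

**Step 1: An obstruction for potentials.** We claim that if $R:B\to X$ is $L$-Lipschitz and equals $q$ on $E\cap B$, then $L\ge c\sqrt{\log n}$.

We linearize in the manner of Lindenstrauss (1964). Let $R_s$ be a mollification of $R$ at radius $s<1/4$. Let $\chi$ be a smooth probability density on $E$ supported in $\frac12B$. The linear maps $T_s=\int_E\chi(u)\,DR_s(u)\,du$ have norm at most $L$. For $e\in E$,

$$
T_se=-\int_E\partial_e\chi(u)\,R_s(u)\,du\ \longrightarrow\ -\int_E\partial_e\chi(u)\,qu\,du=qe\qquad(s\to0).
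$$

A limit point $T$ of the maps $T_s$ therefore agrees with $q$ on $E$, which contains $\ker q$. So $T=\Pi q$, where $\Pi:\ell_\infty^P\to X$ is a projection of norm at most $L$.

The adjoint satisfies $\|\xi\|_{X^*}\le\|\Pi^*\xi\|_1\le L\|\xi\|_{X^*}$. By Kantorovich–Rubinstein duality, $(\mathcal P(M),W_1)$ embeds isometrically in $X^*$. It thus embeds in $\ell_1^P$ with distortion at most $L$, which proves the claim.

**Step 2: A family of nonexpansive gradient steps.** Fix a smooth function $\psi\ge0$ supported in $(-1,1)^2$ whose integer translates sum to $1$. Fix also a smooth compactly supported function $\chi_0$ that equals $1$ on $[0,1]^2$. Let $\pi$ be coordinatewise clipping to $[0,1]^2$. For $w\in X$, set

$$
\widetilde w(\xi)=\chi_0(\xi)\sum_{j\in\mathbb Z^2}w(\pi(j/n))\,\psi(n\xi-j).
$$

This function is smooth, extends $w$, and depends linearly on $w$. Neighboring coefficients differ by $O(\|w\|_X/n)$, and the gradients of the translates of $\psi$ sum to zero. Hence the $C^1$ norm of $\widetilde w$ is $O(\|w\|_X)$, uniformly in $n$.

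For $x\in\mathbb R^3$, let $H_w(x)=x_3\,\widetilde w(x_1/x_3,x_2/x_3)$ if $x_3>0$, and let $H_w(x)=0$ otherwise. This function is positively homogeneous of degree one and smooth away from $0$. It is $c_0\|w\|_X$-Lipschitz for an absolute constant $c_0>0$.

At a unit vector $x$, the Hessian of $H_w$ annihilates $x$ and is bounded uniformly over $x$ and $\|w\|_X\le1$. We can therefore choose $A=A(n)$ so that

$$
h_u=A\|\cdot\|+H_{qu}
$$

is convex for all $u\in E\cap B$.

Choose a smooth compactly supported probability density $\varphi$ on $\mathbb R^3$ with $(A+c_0)\int\|\nabla\varphi\|\le2$. Then $0\preceq\nabla^2(h_u*\varphi)\preceq2I$. The maps

$$
f_u=\mathrm{id}-\nabla(h_u*\varphi),\qquad u\in E\cap B,
$$

are thus nonexpansive on $\mathbb R^3$. They also satisfy $\sup\|f_u-f_v\|\le c_0\|u-v\|_1$.

**Step 3: The targets.** For $u\in B$, put

$$
\mu_u=\frac1{2N}\sum_{j=1}^N\Big[(1+u_j)\,\delta_{(2j-1)e_1/(2N)}+(1-u_j)\,\delta_{je_1/N}\Big].
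$$

The formula for $W_1$ on a line gives $W_1(\mu_u,\mu_v)=\gamma\|u-v\|_1$, where $\gamma=1/(4N^2)$. For $\tau>0$ so small that $\theta=c_0\tau/(C\gamma)\le1$, define

$$
U_\tau=\{\mu_{\theta u}:u\in E\cap B\},\qquad F_\tau(\mu_{\theta u},x)=\tau f_u(x/\tau).
$$

Here we use the first three coordinates of $x$ and pad the output with zeros. The set $U_\tau$ is compact and convex, and $F_\tau\in\mathcal C_{1,C}(U_\tau\times\Omega,\mathbb R^m)$.

Suppose that the theorem is false. Then each $F_\tau$ is a uniform limit of restrictions of maps in $\mathcal C_{1,K}(\mathcal X,\mathbb R^m)$. By the Arzelà–Ascoli theorem, it has an exact extension $G_\tau$ in that class.

Keeping three input and three output coordinates, consider

$$
(u,x)\mapsto\tau^{-1}G_\tau(\mu_{\theta u},\tau x),\qquad u\in B,\quad\|x\|\le1/\tau .
$$

These maps are $1$-Lipschitz in $x$ and $L$-Lipschitz in $u$, where $L=c_0K/C$. They equal $f_u(x)$ for $u\in E\cap B$. Letting $\tau\to0$ along a subsequence gives an extension of the family $(f_u)$ to all $u\in B$, defined on all of $\mathbb R^3$ and with the same two bounds.

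**Step 4: Recovering potentials at infinity.** Let $b_u=\mathrm{id}-f_u$ for $u\in B$. This map is monotone because $f_u$ is nonexpansive. It is bounded because $b_0$ is bounded and $\sup\|b_u-b_0\|\le L$. Define the convex Lipschitz function

$$
\widehat h_u(x)=\sup_{y\in\mathbb R^3}\langle b_u(y),x\rangle .
$$

Let $p$ be a limit point of $b_u(tx)$ as $t\to\infty$. Then $\langle p,\cdot\rangle\le\widehat h_u$. Monotonicity gives $\langle b_u(tx)-b_u(y),\,x-y/t\rangle\ge0$ for every $y$, and hence $\langle p,x\rangle\ge\widehat h_u(x)$. Thus $p$ is a subgradient of $\widehat h_u$ at $x$.

It follows that $b_u(tx)\to\nabla\widehat h_u(x)$ for almost every $x$. Consequently,

$$
\operatorname{Lip}(\widehat h_u-\widehat h_v)\le L\|u-v\|_1 .
$$

For $u\in E\cap B$ and $x\ne0$, homogeneity gives

$$
b_u(tx)=\int\nabla h_u(x-y/t)\,\varphi(y)\,dy\ \longrightarrow\ \nabla h_u(x).
$$

Both $\widehat h_u$ and $h_u$ vanish at $0$, so they coincide for these $u$. Now define

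$$
R(u)(\xi)=(\widehat h_u-\widehat h_0)(\xi,1)-(\widehat h_u-\widehat h_0)(0,1),\qquad\xi\in M .
$$

The map $R:B\to X$ is $L$-Lipschitz and equals $q$ on $E\cap B$. Step 1 gives $c_0K/C\ge c\sqrt{\log n}$. Since $c$ and $c_0$ are absolute, this is false for large $n$. $\square$
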